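# Finite population effects on the slow mobility edge of the trap model on regular networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localisation in Bouchaud's trap model on a sparse network is usually diagnosed by population dynamics: a relaxation rate is classed as localised if the cavity precisions lose their real parts as the regulariser is removed. Margiotta, Kühn and Sollich found in this way a mobility edge at small rates. They extrapolated it to a nonzero limit using a power law in the population size $N$, whose exponent they left unexplained. We determine the position of the slow edge of the algorithm as $N\to\infty$, including its constant, for regular networks of any degree $c\ge3$ at any fixed temperature $T>0$. It is of order $(\ln N)^{-2/T}$ for $T\le2$ and of order $\ln\ln N/\ln N$ for $T>2$. Its limit is therefore zero, and no power law describes the approach. Outside a window of vanishing relative width, we prove that the real parts are lost between a small negative power of $N$ and the edge, and survive between the edge and a fixed small rate. The results concern the algorithm, not the eigenvectors of a finite network.

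## 1 Introduction

A glass spends most of its time near local minima of a rugged energy landscape. Trap models retain only this feature. In Bouchaud's version [1, 2] the minima have exponentially distributed depths and are left by thermal activation. The relaxation rates are, up to a sign, the eigenvalues of the master operator, and one would like to know whether the slowest modes are localised.

Margiotta, Kühn and Sollich [3] studied this question on sparse random graphs. They solved the cavity equations by population dynamics [4] and used the criterion of Abou-Chacra, Anderson and Thouless [5], in which localisation means that the cavity Green functions become real. For degree $c=5$, temperature $T=1.5$ and population size $N=2500$, this happened at rates below about $0.04$. The edge moved with $N$, and a fit to $c_1+c_2N^{-a_{\rm fit}}$ gave the limit $0.006$. The exponent increased with $1/T$, and its value was posed as an open problem. Later work adopted the picture of localised slow modes [6], while noting the strong dependence on $N$ [7].

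Finite populations are known to have large effects in related problems. The linearised algorithm is a product of sparse random matrices, as studied by Cook and Derrida [8]. Brunet and Derrida [9] found that the speed of a front of $N$ particles has a correction of order $(\ln N)^{-2}$. Bérard and Gouéré [10] proved this for a branching random walk with selection, by comparison with a killed walk. For the Anderson model, Tikhonov and Mirlin [11] examined numerically how large the population must be near the transition. The convergence theory of Olvera-Cravioto [12] concerns the empirical distribution of the population and does not locate such transitions.

The slow end of the trap spectrum is a special point. The eigenvalue equation there is that of an Anderson model at energy $c$ with a weak potential. This is exactly the weak disorder threshold for the resonant delocalisation established by Aizenman and Warzel [13]. The large degree results of Bapst [14] and of Aggarwal and Lopatto [15] concern the infinite tree in a different regime.

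Here we solve the open problem of [3] for the slow edge on regular networks. We prove a logarithmic lower bound on the edge produced by a population of size $N$, and a matching upper bound. The mechanism is as follows. At a small rate $r$, the amplitude of a perturbation shrinks by a factor $c-1$ per generation, while its number of descendants grows by the same factor. Resonant traps, whose density is of order $r^T$, can make the amplitude climb before it falls again. A population of size $N$ accommodates about $\ln N$ lengths of climb and $\ln N$ lengths of fall. For $T\le2$ the threshold is thus at $r^T(\ln N)^2\asymp1$.

The comparison with a killed process follows [9, 10], and the logarithmic integral over resonances is familiar from [5, 14]. To control the population at all times we adapt the holomorphic contraction argument of Earle and Hamilton [16]. The link between real cavity distributions and functions on the half-plane was used by Miller and Derrida [17].

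Section 2 defines the algorithm and states the theorem. Section 3 treats an infinite population and a single line of descent. Section 4 combines the two to prove the theorem and compares it with the fits of [3]. Section 5 lists what remains open. The estimates used in section 3 are proved in the appendices.

## 2 Problem set-up

Fix $c\ge3$ and $T>0$, and put $K=c-1$. Waiting times $\tau$ have density $T\tau^{-T-1}$ on $[1,\infty)$. At eigenvalue $\lambda=-r$, with $0<r\le\frac12$, and regulariser $\varepsilon_0\in[0,1]$, the cavity equation of [3] is
$$\omega'=\mathrm i(\lambda-\mathrm i\varepsilon_0)c\tau+\sum_{l=1}^K\frac{\mathrm i\omega_l}{\mathrm i+\omega_l},\qquad \operatorname{Re}\omega_l\ge0. \tag{1}$$

> **One step of population dynamics.** The state is a list of $N$ precisions. Draw $K$ parent indices and one target index, independently and uniformly from $\{1,\dots,N\}$, and draw a fresh $\tau$. Overwrite the target with the value (1) computed from the parents.

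We use the Green function $g=\mathrm i/(\mathrm i+\omega)$, which takes values in the closed upper half-plane. Then
$$1/g'=c-(r+\mathrm i\varepsilon_0)c\tau-\sum_l g_l,\qquad \operatorname{Re}\omega=\operatorname{Im}g/|g|^2. \tag{2}$$
The variable $v=rc\tau$ has density $\rho_v\le C/r$. So, whatever the parents,
$$\mathbb P(|g'|>s)\le C/(rs),\qquad 1/|g'|\le c+2c\tau+\sum_l|g_l|. \tag{3}$$
The update is continuous in $\varepsilon_0$ and in the parents for almost every $\tau$. Hence stationary laws exist and are tight, and their limit points as $\varepsilon_0\downarrow0$ are stationary for $\varepsilon_0=0$. Under each of them, $\ln|g_i|$ has $L^2$ norm at most $C\ln(1/r)$.

The population **collapses** at $(N,r)$ if $\max_i\operatorname{Re}\omega_i\to0$ in probability along every sequence of stationary laws with $\varepsilon_0\downarrow0$. It **survives** if this happens along no such sequence. One may equally use $\operatorname{Im}g_i$ in this definition. Collapse is the signature of localisation used in [3].

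Put $r_*=(c-2)/(c-1)$ and define
$$\sigma^2=\frac{4cT\ln K}{K}\Big(\frac r{r_*}\Big)^T,\qquad
\delta=\begin{cases}0,&T<2,\\[2pt] \dfrac{cT}{K(T-1)}\dfrac r{r_*},&T\ge2,\end{cases}\qquad
\ell(r)=\int_0^\infty\frac{\mathrm dz}{1+2\delta z+\sigma^2z^2}. \tag{4}$$
Let $r_N$ solve $\ell(r_N)=\log_KN$. We have $\ell=\pi/(2\sigma)$ for $T<2$, $\ell\propto1/r$ for $T=2$, and $2\delta\ell\sim(T-2)\ln(1/r)$ for $T>2$. Therefore
$$\frac{r_N}{r_*}\sim\begin{cases}\Big(\dfrac{\pi^2K\ln K}{16\,cT\,(\ln N)^2}\Big)^{1/T},&T<2,\\[8pt]
\dfrac{\ell(r_*)\ln K}{\ln N},&T=2,\\[8pt]
\dfrac{K(T-1)(T-2)\ln K}{2cT}\,\dfrac{\ln\ln N}{\ln N},&T>2.\end{cases} \tag{5}$$

**Theorem 1.** *Fix $c\ge3$ and $T>0$. There is $r_0>0$, and for each $\gamma\in(0,1)$ there is $\kappa>0$, such that the following holds for all large $N$.*

1. *If $N^{-\kappa}\le r\le(1-\gamma)r_N$, the population collapses. Moreover, at $\varepsilon_0=0$ and from any initial population, $\max_i\operatorname{Im}g_i$ almost surely decays exponentially in time.*
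2. *If $(1+\gamma)r_N\le r\le r_0$, the population survives.*

*In particular, the slow edge $\hat r_N=\sup\{r\le r_0:\text{the population collapses}\}$ satisfies $\hat r_N\sim r_N$.*

Thus $\hat r_N$ tends to zero, and does so more slowly than every power of $N$.

Most of the proof concerns real populations at $\varepsilon_0=0$. With $x=g-1/K$, equation (2) becomes
$$x'=F(S),\qquad S=v+\sum_lx_l,\qquad F(S)=\frac{S}{K(K-S)},\qquad g'=\frac1{K-S}.$$
The map $F$ has an attracting fixed point at $0$ and a repelling one at $v_*=K-1/K=cr_*$. Infinitesimal imaginary parts $y_i$ obey
$$y'=|g'|^2\sum_ly_l, \tag{6}$$
and we call $a_i=\sqrt{y_i}$ the **amplitude** of entry $i$.

Constants $C$ depend only on $c,T,\gamma$. We use a small auxiliary parameter $\theta$, on which constants $C_\theta$ may also depend. Where $\theta$ occurs, $o(1)$ refers to the limit $r\to0$ followed by $\theta\to0$. We write $p=r^T$, so that $p\asymp\sigma^2$.

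## 3 Limiting cases

### 3.1 Infinite population: $N\to\infty$

Let $\mathcal R\mu$ be the law of $F(v+x_1+\dots+x_K)$ when the $x_l$ are independent with law $\mu$. Seen from one parent, the rest of $S$ is a noise
$$\xi=v+x_1+\dots+x_{K-1}.$$

**Lemma 2.** *For small $r$, the map $\mathcal R$ has a fixed point $\mu_*$ that concentrates at $0$ as $r\to0$. The corresponding noise has a density $\rho\le C/r$, and:*

- *(a) $\rho(s)\le C_\theta\,p\,s^{-1-\min(T,1)}$ for $s>\theta$, and $\mathbb E[\xi_-\wedge1]\le Cp$;*
- *(b) $4v_*(\ln K)\rho(s)=(1+o(1))\sigma^2$ for $|s-v_*|\le2\sqrt\theta$;*
- *(c) $\mathbb E[\xi_+;\,\xi\le\theta]=v_*\delta+o(\delta+\sigma)$.*

The proof is in appendix A. For a finite real population, let $\mu_t$ be the empirical law of the $x_i$ after $t$ steps, and let $\rho_t=\rho_v*\mu_t^{*(K-1)}$. Write $d(\mu,\mu')=\sup_I|\mu(I)-\mu'(I)|$, where $I$ runs over intervals.

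**Proposition 3.** *There are $\beta>0$ and $C$ such that, for small $r$, $N\ge r^{-C}$, any real initial population and any $t\ge N^2$,*
$$d(\mu_t,\mu_*)+\|\rho_t-\rho\|_\infty\le N^{-\beta} \tag{7}$$
*with probability at least $1-N^{-100}$. Also, $\rho(s)\ge r^C/(1+s^2)$.*

The proof is in appendix B. A population satisfying (7) will be called **good**.

### 3.2 A single line of descent

Along one line of descent in the infinite population, the pair $(x,a)$ moves to
$$x'=F(x+\xi),\qquad a'=a/|K-x-\xi|.$$
Each entry has $K$ children on average, so we put $Pf(x,a)=K\,\mathbb Ef(x',a')$.

Start from $(x,a)$, apply noises $\xi_0,\dots,\xi_n$, and call the successive states $(x_j,a_j)$. Define
$$q_0=0,\qquad q_j=\frac1{K+1/K-\xi_j-q_{j-1}},\qquad \Pi_j=q_1\cdots q_j,\qquad \Sigma_j=\sum_{i=1}^j\Pi_{i-1}\Pi_i,$$
with $\Pi_0=1$, and let $\Delta_j=K-x-\xi_0-\Sigma_j$. Induction gives $g_{j+1}=q_{j+1}\Delta_j/\Delta_{j+1}$ and
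$$g_j=q_j+\Pi_j^2/\Delta_j,\qquad a_j=a\,\Pi_j/|\Delta_j|. \tag{8}$$
The first noise $\xi_0$ enters only through $\Delta_j$.

Suppose $\xi_1,\dots,\xi_n$ are small, $a=K^u$ and $|\Delta_n|=K^{-2m}$ with $m<n$. Then $\Pi_j\approx K^{-j}$. By (8), the level $\log_Ka_j$ climbs to $z=u+m$ and then falls to $u'=u+2m-n$. When levels are confined to $[0,L]$, the weight of such cycles turns out to be
$$k_L\phi(u)=\sigma^2\int_u^L\mathrm dz\int_0^z\mathrm du'\,e^{\delta(2z-u-u')}\phi(u'). \tag{9}$$

To find the critical width, solve
$$\psi'=-\sigma^2\chi,\qquad \chi'=2\delta\chi+\psi,\qquad \psi(0)=1,\quad\chi(0)=0.$$
The ratio $R=\chi/\psi$ obeys $R'=1+2\delta R+\sigma^2R^2$, so the first zero of $\psi$ is $\ell$. For $\phi(u)=e^{-\delta u}\psi(u)$ and $L\le\ell$,
$$k_L\phi(u)=\phi(u)-e^{-\delta u}\psi(L). \tag{10}$$

The next two propositions, proved in appendix C, make this picture precise. In both, $B=K^L$ and $\eta=L^{-2}$.

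**Proposition 4.** *Let $r\to0$ with $\ln(1/r)\ll L\le(1-\gamma)\ell$. Eventually there is a function $0\le f_+\le B$ such that $f_+(x,a)/a^2$ is nonincreasing in $a$,*
$$\min(B,ra-1)\le f_+(x,a)\le r^{-C}(1+a),$$
*and $(1+\eta)Pf_+\le f_++C$ wherever $f_+<B$.*

For the other direction let $\mathcal S=\{|x|\le1/r,\ 1\le a\le B\}$. For functions on $\mathcal S$, extended by zero, put $Qf(x,a)=K\,\mathbb Ef(x',e^{-\eta}a')$ for $(x,a)\in\mathcal S$.

**Proposition 5.** *Let $r\to0$ with $L=(1+\gamma)\ell$. Eventually there is a function $f_-$ on $\mathcal S$ such that*
$$B^{-o(1)}a\le f_-(x,a)\le B^{o(1)}a,\qquad Qf_-\ge(1+\eta)f_-.$$

## 4 Finite populations

The real chain has a unique stationary law and is uniformly ergodic. Indeed, for any $\epsilon>0$ and any parents, real or complex, a suitable large $v$ gives $|g'|\le\epsilon$ with probability bounded below. So after $N$ steps all entries satisfy $|g_i|\le\epsilon$ with probability bounded below. If the next $N$ steps overwrite the entries in order, the new values of $S$ have a joint density bounded below on $[4K,5K]^N$. This is Doeblin's condition.

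Equation (6) is therefore a stationary ergodic matrix product with integrable logarithmic norm. By the Furstenberg–Kesten theorem [18], for $y(0)=(1,\dots,1)$,
$$\Lambda=\lim_{t\to\infty}t^{-1}\ln\max_iy_i(t)=\lim_{t\to\infty}t^{-1}\,\mathbb E\ln\max_iy_i(t)$$
almost surely. By Doeblin's condition, the first limit is the same from every real initial population. In sections 4.1 and 4.2 the chain is stationary.

We shall use one elementary bound. If $\|\chi\|_\infty\le\epsilon\le1$, $\|\chi\|_1\le2$ and $M\ge1$, then
$$\int|\chi(\xi)|\min(M,|s-\xi|^{-1})\,\mathrm d\xi\le C\epsilon\ln(eM/\epsilon). \tag{11}$$
It follows by splitting the integral at $|s-\xi|=1/\epsilon$.

### 4.1 Small populations

Suppose $r\to0$, $\log_KN\le(1-\gamma)\ell$ and $\ln(1/r)=o(\ln N)$. We show that eventually $\Lambda<0$.

Take $B=N^{1+\gamma}$, so that $L\le(1-\gamma^2)\ell$ and Proposition 4 applies. Both $r^{-C}$ and $1/\eta$ are $N^{o(1)}$. Let $P_t$ be $P$ with $\rho$ replaced by $\rho_t$. We have
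$$f_+(x',a')\le r^{-C}\big[1+(1+a)\min(B,|g'|)\big],$$
and $a\le(1+f_+)/r$ wherever $f_+<B$. For a good population, (11) therefore gives
$$P_tf_+\le(1-\eta/2)f_++r^{-C}\qquad\text{wherever }f_+<B.$$

Put $\Phi=\sum_if_+(x_i,a_i)$. Since $f_+/a^2$ is nonincreasing, $f_+$ is subadditive in $y=a^2$. The new entry thus contributes at most $\sum_lf_+(x',|g'|a_l)$. While the population is good and $\Phi_t<B$, it follows that
$$\mathbb E[\Phi_{t+1}\mid\text{past}]\le\Big(1-\frac\eta{2N}\Big)\Phi_t+r^{-C}. \tag{12}$$

Divide time into blocks of length $t_1=\lceil2N\eta^{-1}\ln N\rceil$. At the start of a block, rescale the amplitudes so that $\sum_ia_i=A:=N^{1+\gamma/2}$. Then $\Phi_0\le AN^{o(1)}$. Stop if the population ceases to be good or if $\Phi\ge B$.

By (12), the stopped value of $\Phi$ has mean at most $AN^{o(1)}+t_1r^{-C}$. With Proposition 3, the probability of stopping within the block is therefore at most $N^{-\gamma/2+o(1)}$. Iterating (12) also gives
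$$\mathbb E[\Phi_{t_1};\text{ not stopped}]\le N^{1+o(1)}.$$
If we have not stopped, then $\sum_ia_i\le(N+\Phi)/r$. Hence $X=\ln(\sum_ia_i(t_1)/A)$ is at most $-1$, except with probability $N^{-\gamma/2+o(1)}$.

On the exceptional event a crude bound suffices. By (3), $\mathbb E|g'|^{1/2}\le C/r$ for any parents. So $\mathbb E\sum_ia_i^{1/2}$ grows by a factor of at most $1+C/(rN)$ per step, and
$$\mathbb Ee^{X/2}\le Ne^{Ct_1/(rN)}.$$
Thus $\|X_+\|_2\le N^{o(1)}$, and Cauchy–Schwarz gives $\mathbb EX\le-\frac12$. This holds for every block, so $\Lambda<0$.

### 4.2 Large populations

Suppose $\log_KN\ge(1+\gamma)\ell$. Start (6) from $y=(1,\dots,1)$ and let
$$Y=\min_iy_i(N^5+N^3).$$
We show that $\mathbb E\ln Y>0$ for small $r$, uniformly in such $N$.

Apply Proposition 5 with $L=(1+\gamma/2)\ell$, and put $\nu=\gamma/16$. Then $B\le N^{1-4\nu}$, and $N^{-o(1)}\le f_-\le N^{1-3\nu}$ on $\mathcal S$.

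We mark some entries and give each marked entry a number $b_i$ with $(x_i,b_i)\in\mathcal S$. Put
$$\Phi=\sum_{i\text{ marked}}f_-(x_i,b_i),\qquad \Phi_*=N^{1-\nu}.$$
A good initial population has at least $N/2$ entries with $|x_i|\le1$. Mark these one at a time, with $b_i=1$, until $\Phi\ge\Phi_*$. Afterwards a new entry is marked exactly when all of the following hold:

- the current value of $\Phi$ is at most $\Phi_*$;
- exactly one of its $K$ parent draws is marked, with number $b$ say;
- $(x',b')\in\mathcal S$, where $b'=e^{-\eta}|g'|b$ is the number it receives.

Then $\Phi\le2\Phi_*$ at all times, so the marked fraction is at most $N^{-\nu+o(1)}$. Requiring the other parents to be unmarked thus changes the noise density by at most $N^{-\nu+o(1)}$ in supremum norm. For a good population with $\Phi\le\Phi_*$, Proposition 5 and (11) give the following conditional bounds on the increment:
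$$\mathbb E\,\Delta\Phi\ge\frac{\eta\Phi}{2N},\qquad \mathbb E|\Delta\Phi|\le N^{o(1)}\frac\Phi N,\qquad|\Delta\Phi|\le N^{1-3\nu}.$$

With $\zeta=N^{2\nu-1}$, the inequality $e^{-s}\le1-s+s^2$ for $|s|\le1$ yields $\mathbb Ee^{-\zeta\Delta\Phi}\le1$. If instead $\Phi>\Phi_*$, the next value of $e^{-\zeta\Phi}$ is at most $e^{1-N^\nu}$. Hence
$$\mathbb P(\Phi_t\le\Phi_*/2,\text{ population good up to }t)\le(t+1)e^{1-N^\nu/2}.$$

Except with probability $N^{-90}$, there are therefore at least $N^\nu$ marked entries at time $N^5$, and no entry has remained in the population for more than $N\ln^2N$ steps. Each marked entry then has at least $N^4/\ln^2N-1$ generations of marked ancestors. The ratio $a/b$ gains a factor of at least $e^\eta$ per generation. So every marked entry has $\ln y_i\ge N^{4-o(1)}$.

In the remaining $N^3$ steps these entries and their descendants take over the population. If they form a fraction $s\in(0,1)$, their number rises by one with probability $(1-s)(1-(1-s)^K)\ge1/(2N)$. It falls by one with probability $s(1-s)^K$, which is at most half as large. It thus reaches $N$ in time, except with probability $N^{-90}$.

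Along any line of descent, the loss in $\ln y$ is at most the sum of $\ln^+|g'|^{-2}$ over the steps concerned. Each term has $L^2$ norm at most $C\ln N$. Using Cauchy–Schwarz on the exceptional event, we obtain
$$\mathbb E\ln Y\ge N^{4-o(1)}-CN^3\ln N-CN^{-45}N^5\ln N>0. \tag{13}$$

### 4.3 Proof of Theorem 1

*Collapse.* Suppose $\Lambda<0$ and $\varepsilon_0=0$. Run the real chain $\bar g$ from $\bar g_i=0$. With the same random choices, run a complex chain $g$ from a population with all $|g_i|\le\epsilon$. By (2),
$$|g'-\bar g'|\le\frac{\bar g'^2\sum_l|g_l-\bar g_l|}{1-|\bar g'|\sum_l|g_l-\bar g_l|}$$
whenever the denominator is positive.

Let $y$ solve (6) along $\bar g$. By (3), Borel–Cantelli and $\Lambda<0$, the sum $\sum_t|\bar g'_t|\max_iy_i(t)$ is almost surely finite. If $\epsilon$ is below a random positive threshold, then
$$\prod_t\big(1-2K\epsilon|\bar g'_t|\max_iy_i(t)\big)^{-1}\le2,$$
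with all factors positive. Induction then gives $|g_i(t)-\bar g_i(t)|\le2\epsilon y_i(t)$ for all $t$. Fix $\epsilon$ so that this has probability at least $\frac12$.

Every population reaches $\{\max_i|g_i|\le\epsilon\}$ in $N$ steps with probability bounded below. So the conditional probability of exponential decay of the imaginary parts is always bounded below. By Lévy's zero–one law, the decay is almost sure. Every stationary law at $\varepsilon_0=0$ is therefore real, and by tightness the population collapses.

*Survival.* Suppose (13) holds. Under a stationary law with $\varepsilon_0>0$, we have $\operatorname{Im}g_i>0$ and
$$\operatorname{Im}g'\ge|g'|^2\sum_l\operatorname{Im}g_l.$$
Over each block of $N^5+N^3$ steps, the stationary quantity $\ln\min_i\operatorname{Im}g_i$ thus increases by at least $\ln Y$, where $Y$ is now computed along the complex run. The ergodic theorem forces $\mathbb E\ln Y\le0$.

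Suppose the imaginary parts vanished along some sequence $\varepsilon_0\downarrow0$. The stationary laws would then converge to the real stationary law. The variable $\ln Y$ is almost surely continuous in $\varepsilon_0$ and the initial population, and is bounded in $L^2$ uniformly in $\varepsilon_0$. We would get $\mathbb E\ln Y\le0$ for the real chain, contradicting (13).

*Ranges.* The function $\ell$ is decreasing and regularly varying at $0$ with index $-\min(T/2,1)$. A fixed relative gap between $r$ and $r_N$ thus gives a fixed relative gap between $\ell(r)$ and $\log_KN$.

If no $\kappa$ worked in part 1, there would be a sequence of counterexamples with $N\to\infty$ and $\ln(1/r)=o(\ln N)$. Section 4.1 excludes this.

Section 4.2 gives part 2 for $r$ below a threshold that depends on the relative gap. Let $r_0$ be the threshold for the gap $\frac12$. Rates between the two thresholds satisfy $\log_KN\ge\frac32\ell(r)$ for large $N$, so they are covered as well. ∎

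### 4.4 Comparison with the power law fits

The following numbers are illustrations only, since Theorem 1 has no error bound at a given $N$.

For $c=5$, $T=1.5$ and $N=2500$, formula (5) gives $r_N\approx0.029$ with no adjustable parameter. The value observed in [3] is about $0.04$. The formula reaches the extrapolated value $0.006$ only at $N\approx10^{11}$.

For $T<2$, match $c_1+c_2N^{-a_{\rm fit}}$ to $r_N$ and its first two derivatives at one value of $N$. This gives
$$a_{\rm fit}=\frac{1+2/T}{\ln N},\qquad c_1=\frac{T}{T+2}\,r_N.$$
A local fit thus returns a positive limit and an exponent that increases with $1/T$, as reported in [3]. Both tend to zero as the fitting range moves to larger $N$.

## 5 Conclusions and future perspectives

On regular networks, the slow mobility edge of population dynamics is a finite population effect, located asymptotically at (5). Every fixed rate in $(0,r_0]$ passes the test for extended states once $N$ is large enough. Larger populations help very slowly, however. For $T\le2$, halving the edge requires replacing $N$ by about $N^{2^{T/2}}$.

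We have not treated rates below $N^{-\kappa}$, the fast edge, or networks with random degrees. The constant $r_0$ is not explicit and depends on $c$ and $T$, so genuine transitions at larger rates are not excluded. It would be interesting to know whether a random regular graph with $n$ nodes has its own crossover at rates of order $(\ln n)^{-2/T}$ for $T<2$. This could account for the large inverse participation ratios found by direct diagonalisation in [3].

## A The real fixed point

We prove Lemma 2. Let $\bar v=\mathbb E[v\wedge1]$, so that $p\le\bar v\to0$. Two identities will be used. The first is the change of variables
$$F(s)^2\rho_{x'}(F(s))=K^{-2}s^2\rho_S(s). \tag{14}$$
The second singles out the largest of the $c$ summands of $S$. If summand $j$ has density $\rho_j$ and the others add up to $R_j$, then
$$\rho_S(s)=\sum_j\mathbb E\big[\rho_j(s-R_j);\ s-R_j\ge\text{each other summand}\big]. \tag{15}$$
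On this event $s-R_j\ge s/c$. If the summands have densities only on $[s/c,\infty)$, (15) remains an upper bound.

*Existence.* For $\theta\le\frac16$, the map $F^{-1}$ sends $(\theta,\infty)$ into $(c\theta,K)$. Put $M_\theta(\mu)=\operatorname{ess\,sup}_{x>\theta}x^2\rho_x(x)$. Suppose $\mathbb E[x_+\wedge1]\le C_1\bar v$. Then $(R_j)_+\to0$ in probability, while $s^2/(s-R_j)^2\le c^2$ in (15). For small $r$ this gives
$$M_\theta(\mathcal R\mu)\le C_\theta p+\tfrac34M_\theta(\mu), \tag{16}$$
with $C_\theta$ independent of $C_1$.

Next, $x'_+\wedge1\le\frac2{3K}(S_+\wedge1)+\mathbf 1_{S>1/2}$. With $\theta_0=1/(2c)$, it follows that
$$\mathbb E[x'_+\wedge1]\le\tfrac23\mathbb E[x_+\wedge1]+C\bar v+CM_{\theta_0}(\mu).$$
Consider the laws that satisfy $M_{\theta_0}\le C_2p$, $\mathbb E[x_+\wedge1]\le C_1\bar v$ and the tail bound in (3). They form a nonempty, convex, weakly compact set. Choosing $C_2$ large, then $C_1$ large, then $r$ small makes it invariant under $\mathcal R$. Since $\mathcal R$ is weakly continuous, the Schauder–Tychonoff theorem gives a fixed point $\mu_*$.

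*Part (a).* By (14), $M_\theta(\mu_*)$ is finite. Hence (16) gives $M_\theta(\mu_*)\le C_\theta p$. The analogue of (15) for $\xi$ yields the density bound. Moreover,
$$x'_-\wedge K\le K^{-2}\sum_l\big((x_l)_-\wedge K\big)+K\mathbf 1_{S>K}.$$
So $\mathbb E[x_-\wedge K]\le Cp$. This proves (a) and shows that $\mu_*$ concentrates at $0$.

*Part (b).* Let $I$ be the interval of radius $4\sqrt\theta$ around $v_*$. The map $F^{-1}$ sends $I$ into its middle half. For $s$ in that middle half, consider in (15) the event that one of the other summands exceeds $\sqrt\theta/K$ in modulus. It contributes $o(p)$, by the bounds just proved. Hence
$$\sup_I\rho_x\le(1+o(1))K^{-2}\big(\rho_v(v_*)+K\sup_I\rho_x\big),$$
and the reverse inequality holds for the infimum. So $\rho_x=(1+o(1))\rho_v(v_*)/(K^2-K)$ on $I$.

The same decomposition for $\xi$ gives $\rho=(1+o(1))(c/K)\rho_v(v_*)$ on the middle half. Finally, $v_*\rho_v(v_*)=T(r/r_*)^T$.

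*Part (c).* For $T<2$ we have $\mathbb E[\xi_+\wedge1]\le C\bar v=o(\sigma)$. For $T\ge2$ we have $p=o(r)$. The negative parts, and the summands of modulus above $\theta/c$, contribute at most $C_\theta p$ to truncated means. Linearising $F$ at $0$ gives
$$\mathbb E[x_+\wedge1]=(1+o(1))K^{-2}\big(\mathbb Ev+K\,\mathbb E[x_+\wedge1]\big).$$
Therefore $\mathbb E[\xi_+;\xi\le\theta]=(1+o(1))(c/K)\mathbb Ev=(1+o(1))v_*\delta$. ∎

## B The empirical law at long times

We prove Proposition 3. Put $t_0=\lceil N\ln N\rceil$. For a sequence of laws $\nu=(\nu_s)$, define
$$(\mathcal T\nu)_s=\sum_{j=1}^{t_0}\pi_j\,\mathcal R\nu_{s-j},$$
where $\pi_j\propto(1-1/N)^j$ are probability weights. Convolution with a probability law does not increase $d$, and neither does the Möbius map $F$. So $\mathcal T$ increases $\sup_sd$ by a factor of at most $K$.

*Step 1: the population is an approximate fixed point.* On any fixed set, $\mu_{s+1}$ equals $(1-1/N)\mu_s+\mathcal R\mu_s/N$ plus a martingale difference bounded by $2/N$. Iterate this $t_0$ times. By Azuma's inequality, $\mu_s$ and $(\mathcal T\mu)_s$ agree on that set to within $2N^{-1/3}$, except with probability $2e^{-N^{1/3}/8}$.

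Except with probability $N^{-200}$, every entry is overwritten during $[t-N^2,t-N^2/2]$, and by (3) no value created during $[t-N^2,t]$ exceeds $N^C$. In the variable $S$, each relevant $\mathcal R\mu_s$ then has density at most $C/r$, and mass at most $1/N$ outside an interval of polynomial length. A union bound over a polynomial grid of intervals gives
$$d(\mu_s,(\mathcal T\mu)_s)\le N^{-1/4}\qquad\text{for }t-N^2/4\le s\le t, \tag{17}$$
with probability at least $1-N^{-100}$. The rest of the proof is deterministic.

*Step 2: smoothing.* Put
$$W(s)=(1+s^2)^{-1}+\mathbf 1_{s>0}(1+s)^{-1-T},\qquad \varpi=F_*(W\,\mathrm ds).$$
Then $W*W\le CW$ and $\rho_v\le r^{-C}W$. If a measure has total variation at most $A$, and density at most $A/x^2$ in modulus on $|x|\ge1$, its convolution with $W$ is at most $CAW$ in modulus. Mixtures of laws $\mathcal R\mu$ have this property with $A=C/r$. Call such mixtures *tame*.

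For a real measure $\chi$ of mass zero, let $\tilde\chi$ be the complex measure with Fourier transform $2\hat\chi(k)\mathbf 1_{k>0}$, where $\hat\chi(k)=\int e^{\mathrm ikx}\mathrm d\chi$. It is characterised by having real part $\chi$ and annihilating the conjugates of the disc algebra of the upper half-plane. So the operation $\chi\mapsto\tilde\chi$ commutes with convolutions and with $F_*$. Put
$$\|\chi\|=\operatorname{ess\,sup}|\mathrm d\tilde\chi/\mathrm d\varpi|.$$
We claim that, for some $\beta_1>0$ and all sequences $\nu,\nu'$,
$$(\mathcal T^4\nu)_s\ge r^C\varpi,\qquad
\|(\mathcal T^4\nu-\mathcal T^4\nu')_s\|\le r^{-C}\epsilon^{\beta_1}, \tag{18}$$
where $\epsilon$ is the largest value of $d(\nu_j,\nu'_j)$ for $s-4t_0\le j<s$.

For the lower bound, follow the four applications of $\mathcal T$.

1. The law is tame, so it gives mass at least $\frac12$ to $|x|\le C/r$.
2. Large values of $v$ make the law of $g$ dominate $r^C$ times Lebesgue measure on a fixed interval $[-2r/C,-r/C]$.
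3. With all parents in that interval, $\rho_S\ge r^C$ on $[0,K+2]$. So $\rho_x\ge r^C/(1+x^2)$ outside $(-1,0)$.
4. The sum of $v$ and between one and $K$ such variables has density at least $r^CW$.

The last statement also gives the lower bound on $\rho$ in Proposition 3.

For the upper bound, one application gives tame laws at distance at most $K\epsilon$. The density $\rho_v$ has total variation at most $C/r$. So in the second application the difference $\chi$ of the densities of $S$ satisfies
$$|\chi|\le r^{-C}\min(\epsilon,W)\le r^{-C}\epsilon^{\beta_1}W^{1-\beta_1}.$$
For small $\beta_1$ and some $q>1$, the Cayley transform carries $W^{1-\beta_1}\mathrm ds$ to a measure with an $L^q$ density on the circle. The Riesz projection is bounded on $L^q$, so $\tilde\chi$ has total variation at most $r^{-C}\epsilon^{\beta_1}$.

For tame $\mu,\mu'$, telescoping gives
$$\mathcal R\mu-\mathcal R\mu'=F_*\big(\bar\rho*(\mu-\mu')\big),\qquad0\le\bar\rho\le r^{-C}W.$$
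After the third application, the projected difference therefore also has density at most $r^{-C}\epsilon^{\beta_1}/x^2$ on $|x|\ge1$. The fourth application gives (18).

Write $\Psi=\mathcal T^4$ and $X=\Psi\mu$. By (17) and (18), there are $\alpha=r^C$ and $M=r^{-C}$ such that
$$\Psi\nu\ge\alpha\varpi\quad\text{and}\quad\|\Psi\nu-\mu_*\|\le M\quad\text{for all }\nu,$$
and
$$\|X_s-(\Psi X)_s\|\le\epsilon_1:=r^{-C}N^{-\beta_1/4}\qquad\text{for }t-N^2/5\le s\le t.$$

*Step 3: holomorphic contraction.* Call a family $(\nu^z)_{|z|<1}$ of probability laws *analytic* if $\hat\nu^z(k)$ is holomorphic in $z$ for each $k>0$. Equivalently, the integral of each function in the disc algebra is holomorphic in $z$. The first description is preserved by convolution and the second by $F_*$. So $\Psi$ maps analytic families to analytic families.

Say that a law is *$z_0$-reachable* if some analytic family equals $\mu_*$ at $0$ and equals that law at $z_0$.

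Every $X_s$ is $z_0$-reachable for a common $z_0$ with $1-z_0\ge\exp(-r^{-C})$. To see this, put $\iota=\alpha/(10M)$ and
$$U(z)=(1+\iota)\big(1-(1-z)^\iota\big).$$
This function stays within $\alpha/M$ of $[0,1]$, vanishes at $0$, and equals $1$ at such a $z_0$. With $\chi=X_s-\mu_*$, the family $\mu_*+\operatorname{Re}(U(z)\tilde\chi)$ is nonnegative and analytic.

Now suppose $X_j$ is $z_0$-reachable for $s-4t_0\le j<s$. Applying $\Psi$ to these families gives an analytic family $\nu^z\ge\alpha\varpi$ with $\nu^0=\mu_*$ and $\nu^{z_0}=(\Psi X)_s$. The projection of $\nu^z-\mu_*$ is bounded by $M$ in $L^\infty(\varpi)$ and has holomorphic Fourier transforms, so it is weak-$*$ holomorphic. The Schwarz lemma and Cauchy's estimate give, for $0<z_1<z_0$,
$$\|\nu^{z_0}-\mu_*\|\le Mz_0,\qquad\|\nu^{z_0}-\nu^{z_1}\|\le M\frac{z_0-z_1}{1-z_0}. \tag{19}$$
Take $z_1=z_0-\frac{\alpha}{4M}z_0(1-z_0)$ and $\chi=X_s-\nu^{z_1}$. If $z_0\ge4\epsilon_1/\alpha$, then $\|\chi\|\le\alpha z_0/2\le\alpha z_1$. The family $\nu^z+\operatorname{Re}(z\tilde\chi/z_1)$ is then nonnegative, and shows that $X_s$ is $z_1$-reachable.

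Each round uses $4t_0$ time steps and lowers $\ln(z_0/(1-z_0))$ by at least $\alpha/(8M)$. After $r^{-C}\ln N$ rounds we reach $z_0\le4\epsilon_1/\alpha$. These rounds fit into the time window when $N\ge r^{-C}$ with $C$ large. By (19), $\|X_t-\mu_*\|\le r^{-C}\epsilon_1$.

Finally, $d(\mu_t,X_t)\le CN^{-1/4}$ and $\|\rho_t-\rho\|_\infty\le(C/r)\,d(\mu_t,\mu_*)$. This proves (7). ∎

## C Resonant cycles

We use the notation of (8), write $\Delta=\Delta_n$, and assume $\ln(1/r)\ll L\le2\ell$. Then $\sigma L=O(1)$, $pL\to0$ and $L^2e^{3\delta L}\le r^{-C}$.

### C.1 Runs without resonances

Call a run $\xi_1,\dots,\xi_n$ *ordinary* if all $\xi_i\le\theta$, and *quiet* if all $|\xi_i|\le\theta$. On an ordinary run, $0<q_j\le\bar q:=(1+C\theta)/K$. Hence
$$0\le\Sigma_n-\Sigma_j\le\tfrac34\Pi_j^2\qquad(j\le n). \tag{20}$$
Without noise, $\Pi_n=v_*/(K^{n+1}-K^{-n-1})$ and $\Sigma_n=q_n\to1/K$. So there is $n_\theta$ such that quiet runs with $n_\theta\le n\le3L$ satisfy
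$$q_n=K^{-1}+O(\theta),\qquad\Sigma_n=K^{-1}+O(\theta),\qquad\log_K\Pi_n=-n+O(\theta L). \tag{21}$$

The number $1/\Pi_n$ is the determinant of the tridiagonal matrix with diagonal $K+1/K-\xi_i$ and off-diagonal entries $1$. Therefore
$$\frac{\partial\ln\Pi_n}{\partial\xi_i}=\frac1{K+1/K-\xi_i-q_{i-1}-q'_{i+1}},$$
where $q'$ is defined like $q$ but from the other end. On ordinary runs this derivative lies between $0$ and $(1+O(\theta))/v_*$. On quiet runs it equals $(1+O(\theta))/v_*$, unless $i$ is within $n_\theta$ of an end.

Let $\Pi_n^+\ge\Pi_n$ be the value obtained by replacing each $\xi_i$ by its positive part. Integrating the derivative from zero noise gives upper and lower bounds that are products over $i$. Lemma 2(a,c) then yields, for $n_\theta\le n\le3L$,
$$K^{n+1}\mathbb E[\Pi_n;\text{quiet}],\quad K^{n+1}\mathbb E[\Pi_n^+;\text{ordinary}]\ =\ v_*e^{\delta n+o(1+\delta L)}. \tag{22}$$
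For runs that are ordinary but not quiet, the product bound gains a factor $n\,\mathbb P(\xi<-\theta)\le C_\theta pL$.

### C.2 Proof of Proposition 4

*The test function.* For $T\le2$, the products $\sigma\ell$ and $\delta\ell$ do not depend on $r$. By (10), a multiple $\phi$ of $e^{-\delta u}\psi$ satisfies
$$1\le\phi\le C,\qquad|\phi'|\le C/L,\qquad k_L\phi\le\phi-1/C\qquad\text{on }[0,L]. \tag{23}$$
For $T>2$ take $\phi=1$. Extend $\phi$ by constants outside $[0,L]$.

For a constant $D=D_\theta\ge2$, chosen below, put
$$w(x)=\begin{cases}1,&|x|\le\sqrt\theta,\\ D\big(r+(1+|x|)^{-1}\big),&|x|>\sqrt\theta.\end{cases}$$
With $b=w(x)a$, define $H(x,a)=\min(b^2,b,B)\,\phi(\log_Kb)$.

Split $P=P_\le+P_>$ according to whether $\xi\le\theta$ or $\xi>\theta$. Let $f_+$ be the solution of
$$f_+=\min\big(B,\ H+(1+\eta)P_\le f_+\big) \tag{24}$$
obtained by increasing iteration from zero. The function $H$ is nondecreasing in $a$, and $H/a^2$ is nonincreasing. The iteration preserves both properties. Also $f_+\ge\min(B,H)\ge\min(B,ra-1)$.

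We shall prove that
$$(1+\eta)P_>f_+(x,a)\le H(x,a)\qquad\text{for }1\le b\le B. \tag{25}$$
For $b<1$ the left side is then at most $C$, by monotonicity. Where $f_+<B$ we have $b<B$, and (24) gives $(1+\eta)Pf_+\le f_++C$, as required.

*Unrolling.* Put $u=\log_Kb$, $\hat a=a/(1+|x|)$ and $J=\lceil L-u+\sqrt\theta L\rceil$. After a first noise $\xi_0>\theta$, unroll (24) along an ordinary run. At step $J$, if $|\Delta_J|\le2\bar q^{2J}$, stop and use $f_+\le B$. By Lemma 2(a), stopping contributes at most
$$C_\theta pB(K\bar q^2)^J\le C_\theta pb=o(b).$$
If we do not stop, (20) gives $|\Delta_n|\ge K^{-2J}$ for all $n\ge J$. So the left side of (25) is at most $o(b)$ plus
$$\sum_{n\ge0}\big((1+\eta)K\big)^{n+1}\,\mathbb E\big[H(x_n,a_n);\ \xi_0>\theta,\ \text{ordinary},\ |\Delta|\ge K^{-2J}\text{ if }n\ge J\big]. \tag{26}$$

Let $n_1=u+2J+\sqrt\theta L$, which is at most $(2+o(1))L$. For $n>n_1$ use $H\le CD^2a_n^2$ and $a\le b/r$. These terms add up to at most
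$$C_\theta D^2pa^2K^{2J}\big((1+\eta)K\bar q^2\big)^{n_1}\le C_\theta D^2r^{-2}b\,K^{-\sqrt\theta L+O(\theta L)}=o(b).$$

*A crude bound.* Condition on the run. For $0<z\le1$, Lemma 2(a) gives
$$\mathbb E\big[(|\Delta|+z)^{-1};\ \xi_0>\theta\big]\le\frac{C_\theta p}{1+|x|}\ln\frac ez. \tag{27}$$
For bounded $x$ this is immediate. For $|x|>4K$, either $|\Delta|\ge|x|/4$, or $\xi_0\ge|x|/2$, where the density is at most $C_\theta p|x|^{-1-\min(T,1)}$.

By (8), and since $Da\ge\frac12$,
$$H(x_n,a_n)\le CDa\Pi_n\Big(\frac1{|\Delta|+\Pi_n^2}+\frac r{|\Delta|+r\Pi_n/(2B)}\Big). \tag{28}$$
The function $s(L+\ln(1/s))$ increases on $(0,1]$, and $\Pi_n^+\ge K^{-n}/2$. So for $n\le n_1$, the average of (28) over $\xi_0>\theta$ is at most $C_\theta Dp\hat aL\Pi_n^+$. By (22), these terms of (26) add up to at most $C_\theta D\hat aG$, where
$$G=pL^2e^{(2+o(1))\delta L}.$$
For $T\le2$, $G$ is bounded. For $T>2$ and small fixed $\theta$, we have $G\to0$ as $r\to0$. Indeed $pL^2\le Cr^{T-2}\ln^2(1/r)$, while $2\delta L\le(1-\gamma+o(1))(T-2)\ln(1/r)$.

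Call a contribution *regular* if $n\ge n_\theta$, the run is quiet, and $|\Delta|\ge2\Pi_n^2/\sqrt\theta$. The other contributions are $o(\hat a)$ as $r\to0$ at fixed $\theta$ and $D$:

- the terms with $n<n_\theta$ give at most $C_\theta DpL\hat a$;
- runs that are not quiet gain the factor $C_\theta pL$;
- restricting (28) to $|\Delta|<2\Pi_n^2/\sqrt\theta$ gains the factor $C_\theta(1/L+r)$.

For regular contributions, (8) and (21) give $|x_n|\le\sqrt\theta$, so $w(x_n)=1$. Their sum is thus at most $C_\theta G\hat a$, without the factor $D$.

If $|x|>\sqrt\theta$, then $b\ge D\hat a$, and a large $D$ proves (25). If $|x|\le\sqrt\theta$ and $T>2$, then (25) follows from $G\to0$.

*The main term.* There remains the case $|x|\le\sqrt\theta$ and $T\le2$, where $a=b$. The range $|\Delta|>\theta$ contributes at most $C_\theta pLa=o(a)$. For $|\Delta|\le\theta$, (21) gives $|\xi_0-v_*|\le2\sqrt\theta$.

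Write $|\Delta|=K^{-2m}$ and count both signs of $\Delta$. By Lemma 2(b), the measure $\rho(\xi_0)\,\mathrm d\xi_0/|\Delta|$ becomes
$$(1+o(1))\,\sigma^2v_*^{-1}\,\mathrm dm. \tag{29}$$
The final level is $u'=u+2m-n+o(L)$, and $H(x_n,a_n)\le a_n\phi(u')\min(1,K^{u'})$. Regularity gives $m\le n+o(L)$. Together with the stopping rule it gives $m\le L-u+o(L)$. Up to boundary layers of width $o(L)$, the contributing region is therefore
$$0\le m\le L-u,\qquad m\le n\le u+2m. \tag{30}$$
The layers cost $o(a)$, because $\sigma L$ and $\delta L$ are bounded. By (22) and (29), the remaining sum is at most $a$ times a Riemann sum for (9), with $z=u+m$, plus $o(a)$. It is thus at most $a(k_L\phi(u)+o(1))$, and (23) proves (25).

*The upper bound on $f_+$.* Fix $\theta$, and repeat the unrolling and the crude bound with $\xi_0$ unrestricted. Use $\rho\le C/r$ in place of Lemma 2(a), so that the right side of (27) becomes $(C/r)\ln(e/z)$. This gives $Pf_+\le r^{-C}a$ for $1\le b\le B$. Equation (24) and monotonicity then give $f_+\le r^{-C}(1+a)$ everywhere. ∎

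### C.3 Proof of Proposition 5

For $T\le2$, let $\phi=e^{-\delta u}\psi$ on $[0,\ell]$ and $\phi=0$ elsewhere. By (10), the part $z\le\ell$ of (9) equals $\phi(u)$. The part $z>\ell$ adds at least a positive constant. So
$$k_L\phi\ge\phi+1/C\qquad\text{on }[0,\ell]. \tag{31}$$
For $T>2$, let $\phi$ be the indicator of $[0,\gamma\ell/4]$.

Put $H(x,a)=a\,\phi(\log_Ka)\mathbf 1_{|x|\le\sqrt\theta}$. Let $Q_0$ and $Q_>$ be the parts of $Q$ with $|\xi|\le\theta$ and $\xi>\theta$, and define
$$f_0=\sum_{0\le n\le3L}(1+\eta)^{-n}Q_0^nH.$$
Then $Q_0f_0\ge(1+\eta)(f_0-H)$. We claim that
$$Q_>f_0\ge(1+\eta)H, \tag{32}$$
which implies $Qf_0\ge(1+\eta)f_0$.

*Staying in $\mathcal S$.* Let $H(x,a)>0$ and $u=\log_Ka$. Keep only quiet runs, and only pairs $(m,n)$ in (30) at distance at least $\sqrt\theta L$ from its boundary. Then $2\Pi_n^2/\sqrt\theta\le|\Delta|\le\theta$, so $|x_n|\le\sqrt\theta$ and (29) applies.

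Discard also the values of $\Delta$ for which $|\Delta_j|<2r\Pi_j^2$ for some $j<n$. We have $\Delta_j=\Delta+\Sigma_n-\Sigma_j$, and $\Sigma_n-\Sigma_j\ge\Pi_j^2/C$. So each $j$ removes a set of $m$ of length $O(r)$, and the total removed is $o(L)$.

For the remaining values, (8) gives $|x_j|\le1/r$. By (20), $|\Delta_j|\ge r(|\Delta|+\Pi_j^2)/C$. Hence
$$a_j\le Cr^{-1}a|\Delta|^{-1/2}\le B.$$
Also by (20), $a/a_j\le|\Delta|/\Pi_j+\frac34\Pi_j$. The right side is convex in $\Pi_j\in[\Pi_n,1]$, so $a_j\ge\min(\frac54a,\frac12a_n)\ge\frac54$. The accumulated factors $e^{-\eta}$ and $(1+\eta)^{-1}$ are $1-o(1)$. The line of descent therefore stays in $\mathcal S$.

*The weight.* For $T\le2$, equations (22) and (29) give
$$(1+\eta)^{-1}Q_>f_0\ge a\big(k_L\phi(u)-o(1)\big),$$
and (31) proves (32).

For $T>2$, keep the peaks $z\ge L-\gamma\ell/4$. Since $u,u'\le\gamma\ell/4$, these have $n\ge(2+\gamma-o(1))\ell$. The same two equations give
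$$a^{-1}Q_>f_0\ge C^{-1}\sigma^2L^2e^{(2+\gamma-o(1))\delta\ell}=r^{-(T-2)\gamma/2+o(1)}.$$
This tends to infinity, so (32) holds here too.

*Two-sided bounds.* Put $f_-=Qf_0+Q^2f_0$. Then $Qf_-\ge(1+\eta)f_-$.

For the upper bound, apply (8) to $Q_0^{n+1}H$ and integrate over the first noise, using $\rho\le C/r$. The condition $|x_n|\le1/r$ forces $|\Delta|\ge r\Pi_n^2/2$, so the logarithmic integral is $O(L)$. Also $K^n\Pi_n\le B^{o(1)}$. Thus $f_0\le B^{o(1)}a$. The same holds for $f_-$, because $|g'|\le2/r$ on $\mathcal S$.

For the lower bound, start first from $(x,a)\in\mathcal S$ with $|x|\le\theta$. With probability $1-o(1)$, the next $2L$ noises are quiet. They keep $|x|\le\theta$ and lower the level by $1+O(\theta)$ per step. The level then reaches $[0,2]$ after at least $(1-O(\theta))\log_Ka-2$ steps, each carrying a weight $K$. Hence $f_0\ge B^{-o(1)}a$ on this set.

From any point of $\mathcal S$ with $a\ge2K$, one step with $|x+\xi|\le\theta$ leads into this set. If $a<2K$, precede it by a step with $K-x-\xi\in[\frac1{8K},\frac1{4K}]$. By the lower bound on $\rho$ in Proposition 3, these steps have probability at least $r^C$. They change the amplitude by a bounded factor. Thus $f_-\ge B^{-o(1)}a$ on all of $\mathcal S$.

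Letting $\theta\to0$ sufficiently slowly with $r$ completes the proof. ∎
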